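# Lipschitz estimates for entropy rate, from total variation to the weak topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schönhuth proved that upper and lower entropy rate are Lipschitz continuous in total variation, and asked for comparable results in coarser topologies. We introduce distances $d_\lambda$, $1\le\lambda\le\infty$, between sources over $q$ letters. The distance $d_\infty$ is total variation, and every other $d_\lambda$ metrizes the weak topology on stationary sources. For arbitrary sources we prove a one-sided Lipschitz estimate in $d_\lambda$ with an explicit remainder, together with a converse at every source. The case $\lambda=\infty$ is Schönhuth's theorem with the optimal constant. If the maximal leakage from past to future is at most $\log K$, with $K\ge q$, the remainder is at most $Kq^{-\lambda}$. On this class entropy rate has the modulus of continuity $h(x)+x\log(K-1)$ in $x=d_1\le 1-1/K$, which is exact for $K=q$. This yields continuity bounds for hidden Markov sources and quantum random walks in terms of their transitions and mean states, without positivity or mixing assumptions. We also characterize the stationary sources at which a one-sided Lipschitz bound in $d_1$ holds with no remainder, and show that upper and lower entropy rate are nowhere differentiable.

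## 1 Introduction

The entropy rate of a source is seldom available in closed form, so one would like to know how far it can move when the source is perturbed. Schönhuth [15] showed that for all sources $P,Q$ over $q$ letters
$$|\overline H(P)-\overline H(Q)|\le(\log q)\,d_{TV}(P,Q),$$
and likewise for the lower entropy rate. However, distinct stationary ergodic sources are mutually singular, so this bound says nothing about them. Continuity is also known for Ornstein's $\bar d$-distance [8, 14] and for the edit distance $\bar f$ [7]. Even these distances can be large between Markov chains with nearly equal parameters. Two questions were left open in [15]: whether estimates of similar quality hold in coarser topologies, in particular the weak topology, and whether Lipschitz continuity can be strengthened to differentiability.

The aim of this paper is to extend the theorem of [15] to the weak topology. We show that it is the endpoint of a family of inequalities for arbitrary sources, whose other members use distances that metrize weak convergence of stationary sources. Entropy rate is not weakly continuous, so these inequalities must carry a remainder. We prove that the best remainder at a source is governed by how well that source can be approximated by sources of bounded memory. For sources that themselves have bounded memory, we obtain a modulus of continuity of the same form as Fano's inequality. The second question has a negative answer for both the upper and the lower rate.

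Section 2 introduces the distances and the notion of memory. Section 3 contains the main theorem, its converse, and the results on exact Lipschitz continuity and differentiability. Section 4 applies the theorem to hidden Markov sources (HMSs) and quantum random walks (QRWs), proves sharpness, and compares the results with earlier bounds. Section 5 lists open questions. Two proofs are deferred to the appendices.

## 2 Random sources, distances and memory

Let $\Sigma$ be an alphabet of $q\ge2$ letters. A *source* is the law $P$ of a $\Sigma$-valued process $X_1,X_2,\dots$, not necessarily stationary. We write $P(v)$ for the probability of the prefix $v$, put $P(v|u)=P(uv)/P(u)$, and denote the shift by $T$. Let
$$\tau_n(P,Q)=\tfrac12\sum_{v\in\Sigma^n}|P(v)-Q(v)|.$$
These numbers increase to $\frac12d_{TV}(P,Q)$ [15, Lemma 1]. With $\operatorname{osc}f=\max f-\min f$, any two distributions $\mu,\nu$ on a finite set satisfy
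$$|\mathbb E_\mu f-\mathbb E_\nu f|\le\tfrac12\|\mu-\nu\|_1\operatorname{osc}f.\tag{1}$$

### 2.1 Entropy rate

Logarithms are natural. Put
$$H^n(P)=-\frac1n\sum_{v\in\Sigma^n}P(v)\log P(v),\qquad D^n(P\|R)=\frac1n\sum_{v\in\Sigma^n}P(v)\log\frac{P(v)}{R(v)}.$$
The upper and lower entropy rates are $\overline H=\limsup_nH^n$ and $\underline H=\liminf_nH^n$. When they agree, their value is the entropy rate $H$.

With $h$ the binary entropy function and $K\ge2$, let
$$g_K(x)=\begin{cases}h(x)+x\log(K-1),&0\le x\le1-1/K,\\ \log K,&x\ge1-1/K.\end{cases}$$
This function is continuous and nondecreasing, and
$$g_K(x)=\inf_{0<z<1}\Big\{x\log\frac1z+\log\big(1+(K-1)z\big)\Big\}.\tag{2}$$
For $0<x<1-1/K$ the infimum is attained at $z=x/((1-x)(K-1))$. In the other cases it is approached at an endpoint.

### 2.2 Distances

Total variation tests two sources against all bounded functions. We keep only those functions that are nearly additive under concatenation. Intervals below are nonempty sets of consecutive integers.

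**Definition 1.** Let $1\le\lambda\le\infty$. A *$\lambda$-test of length $n$* is a family of functions $F_I:\Sigma^I\to\mathbb R$, indexed by the intervals $I\subset[1,n]$, such that

* (T1) $\operatorname{osc}F_I\le|I|$;
* (T2) whenever $J$ immediately follows $I$, the *defect* $(u,v)\mapsto F_{I\cup J}(uv)-F_I(u)-F_J(v)$ has oscillation at most $\lambda$.

Writing $F$ also for $F_{[1,n]}$, we set
$$d^n_\lambda(P,Q)=\frac1n\sup_F\,(\mathbb E_QF-\mathbb E_PF),\qquad d_\lambda=\limsup_{n\to\infty}d^n_\lambda .$$

The negative of a test is a test, so these are pseudometrics, nondecreasing in $\lambda$. Tests are a position-dependent version of the almost additive sequences and quasimorphisms of thermodynamic formalism [3, 5].

**Lemma 1.**

(i) *For $\lambda\ge n$ we have $d^n_\lambda=\tau_n$. Hence $d_\lambda\le d_\infty=\frac12d_{TV}$. For finite $\lambda$, also $d_\lambda\le\lambda d_1$.*

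(ii) *For stationary sources, finite $\lambda$ and every $t\ge1$,*
$$\min\Big\{1,\frac\lambda t\Big\}\tau_t\ \le\ d_\lambda\ \le\ \tau_t+\lambda\sum_{j\ge1}\frac{\tau_{2^jt}}{2^jt}\ \le\ \tau_t+\frac\lambda t .$$
*Thus, on stationary sources, $d_\lambda$ metrizes the weak topology, and $d_\lambda\uparrow d_\infty$ as $\lambda\to\infty$.*

*Proof.* See Appendix A. ∎

### 2.3 Memory size

For a source $R$, an interval $I=(i,j]$ and $v\in\Sigma^I$, let
$$W_I(v)=\max\{R(v|u):u\in\Sigma^i,\ R(u)>0\}.\tag{3}$$
In particular, $W_I(v)=R(v)$ when $i=0$.

**Definition 2.** Put $K_n(R)=\max_{I\subset[1,n]}\sum_{v\in\Sigma^I}W_I(v)$. The *memory size* of $R$ is $K(R)=\sup_nK_n(R)$.

Always $1\le K_n(R)\le q^n$. The sum $\sum_vW_I(v)$ is a Shtarkov sum, and its logarithm is the maximal leakage [11] from $X_1,\dots,X_i$ to $X_{i+1},\dots,X_j$. A Markov source of order $k$ has memory size at most $q^k$, since at most $q^k$ different conditional laws occur in (3). Further examples are given in Section 4.

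## 3 Lipschitz estimates for entropy rate

The following theorem is our main result.

**Theorem 1 (Lipschitz estimate with remainder).** *Let $P,Q$ be arbitrary sources and $n\ge1$.*

(a) *For every $1\le\lambda\le\infty$ and every source $R$,*
$$H^n(Q)-H^n(P)\le(\log q)\,d^n_\lambda(P,Q)+D^n(P\|R)+\log\big(1+K_n(R)q^{-\lambda}\big)+\frac{\log2}n .$$

(b) *For every $K\ge\max\{K_n(P),q\}$,*
$$H^n(Q)-H^n(P)\le g_K\big(d^n_1(P,Q)\big)+\frac{\log q}n .$$

Letting $n\to\infty$ gives the following statements about rates.

**Corollary 1.** *Let $H_*$ denote either $\overline H$ or $\underline H$, and let $Q$ be any source.*

(i) *For every source $P$, $\ |H_*(Q)-H_*(P)|\le\frac12(\log q)\,d_{TV}(P,Q)$.*

(ii) *If $K(P)\le K<\infty$, then for all $\lambda$*
$$H_*(Q)-H_*(P)\le(\log q)\,d_\lambda(P,Q)+\log(1+Kq^{-\lambda}).\tag{4}$$
*If moreover $K\ge q$, then*
$$H_*(Q)-H_*(P)\le g_K\big(d_1(P,Q)\big).\tag{5}$$
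*When also $K(Q)\le K$, both bounds hold for $|H_*(Q)-H_*(P)|$.*

(iii) *If $P$ is stationary, then for all $k\ge0$ and all $\lambda$,*
$$\overline H(Q)\le H_P(X_{k+1}|X_1,\dots,X_k)+(\log q)\,d_\lambda(P,Q)+q^{k-\lambda}.$$

*Proof.* For bounded sequences, $a_n-b_n\le c_n$ implies that both $\limsup a_n-\limsup b_n$ and $\liminf a_n-\liminf b_n$ are at most $\limsup c_n$. Parts (i) and (ii) therefore follow from Theorem 1 with $R=P$, taking $\lambda=\infty$ for (i).

For (iii), let $R$ be the stationary Markov source of order $k$ with the same $(k+1)$-block law as $P$. Then $K(R)\le q^k$, and $H^n(P)+D^n(P\|R)$ tends to the stated conditional entropy. ∎

Part (i) is the theorem of [15] with half the constant. Equality holds for a deterministic source and the uniform i.i.d. source. This endpoint also follows from the sharp continuity bound for entropy on a finite set [2, 16]. The new content lies at finite $\lambda$.

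By Lemma 1, the bound (5) can be written without tests. Stationary sources of memory size at most $K$, where $K\ge q$, satisfy
$$|H(P)-H(Q)|\le g_K\Big(\sum_{j\ge0}2^{-j}\,\tau_{2^j}(P,Q)\Big).$$
A two-sided bound must restrict both sources, because stationary sources of entropy rate zero are weakly dense among stationary sources.

The proof of Theorem 1 turns the ideal code length $-\log R$ into a test, by letting the code restart anywhere for a fixed price. The next lemma shows that this barely increases the Kraft sum.

Call a family $w_I:\Sigma^I\to[0,1]$, $I\subset[1,n]$, *submultiplicative* if $w_{I\cup J}(uv)\le w_I(u)w_J(v)$ whenever $J$ immediately follows $I$. An interval $I$ has $|I|-1$ gaps between consecutive positions. A set $C$ of gaps cuts $x\in\Sigma^I$ into $|C|+1$ pieces. Let $w^C_I(x)$ be the product of their weights. Submultiplicativity implies that $w_I^C(x)$ is nondecreasing in $C$.

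**Lemma 2.** *Let $w$ be submultiplicative. Suppose that $\sum_vw_I(v)\le m$ for all $I$, and that $\sum_vw_I(v)\le m_0$ when $1\in I$. For $0<z<1$ put*
$$V_I(x)=\max_C\,z^{|C|}w_I^C(x).$$
*Then $w_I\le V_I\le1$, and*
$$z\,V_I(u)V_J(v)\le V_{I\cup J}(uv)\le V_I(u)V_J(v)\tag{6}$$
*whenever $J$ immediately follows $I$. Moreover,*
$$\sum_{x\in\Sigma^n}V_{[1,n]}(x)\le m_0\big(1+(m-1)z\big)^{n-1}.\tag{7}$$

*Proof.* Clearly $V_I\le1$, and $C=\emptyset$ gives $V_I\ge w_I$.

For the left inequality in (6), take optimal cut sets for $u$ and $v$, together with the gap between them. For the right inequality, let $C$ be a cut set for $uv$, and let $C_I,C_J$ consist of its gaps inside $I$ and inside $J$. Adding the middle gap shows that $w^C_{I\cup J}(uv)\le w_I^{C_I}(u)w_J^{C_J}(v)$. Also $z^{|C|}\le z^{|C_I|+|C_J|}$, and the inequality follows.

For (7), let $\mathbf C$ be a random set containing each gap of $[1,n]$ independently with probability $z$. For every fixed $C$, monotonicity gives
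$$\mathbb E\,w^{\mathbf C}_{[1,n]}(x)\ge\Pr(\mathbf C\supset C)\,w^C_{[1,n]}(x)=z^{|C|}w^C_{[1,n]}(x).$$
Hence $V_{[1,n]}(x)\le\mathbb E\,w^{\mathbf C}_{[1,n]}(x)$. For a fixed cut set, the sum over $x$ factorizes over the pieces. Therefore
$$\sum_xV_{[1,n]}(x)\le m_0\,\mathbb E\,m^{|\mathbf C|}=m_0(1-z+zm)^{n-1}.\qquad∎$$

*Proof of Theorem 1.* The family $W$ in (3) is submultiplicative. Indeed, $R(vv'|u)=R(v|u)R(v'|uv)$ when $R(uv)>0$, and $R(vv'|u)=0$ otherwise. We also use Gibbs' inequality: for every positive function $V$ on $\Sigma^n$,
$$nH^n(Q)\le\mathbb E_Q[-\log V]+\log\sum_xV(x).\tag{8}$$

(a) Assume first that $\lambda<\infty$. The family $w_I=\max\{W_I,q^{-|I|}\}$ is submultiplicative, being the maximum of two submultiplicative families. Apply Lemma 2 with $m=K_n(R)+1$, $m_0=2$ and $z=q^{-\lambda}$.

The functions $F_I=-\log_qV_I$ take values in $[0,|I|]$. By (6), their defects lie in $[0,\lambda]$. So they form a $\lambda$-test, and $V=V_{[1,n]}$ satisfies
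$$\mathbb E_Q[-\log V]\le\mathbb E_P[-\log V]+n(\log q)\,d^n_\lambda(P,Q).$$
Since $V\ge W_{[1,n]}=R$, the expectation on the right is at most $nH^n(P)+nD^n(P\|R)$. Substituting this and (7) into (8) proves (a). The case $\lambda=\infty$ follows by letting $\lambda\to\infty$ with $n$ fixed.

(b) Form $W$ from $R=P$. Put $w_I=W_I$ if $|I|\ge2$, and $w_I=1$ if $|I|=1$. Single letters occur only on the larger side of the submultiplicativity inequality, so $w$ is submultiplicative. Apply Lemma 2 with $m=K$, $m_0=q$ and any $z\in(0,1)$.

Cutting at every gap shows that $V_I\ge z^{|I|-1}$. Together with (6), this makes $F_I=\log V_I/\log z$ a $1$-test. Again $V_{[1,n]}\ge P$, so (7) and (8) give
$$H^n(Q)-H^n(P)\le d_1^n(P,Q)\log\frac1z+\log\big(1+(K-1)z\big)+\frac{\log q}n .$$
Now take the infimum over $z$ and use (2). ∎

**Remark.** Bounding an entropy difference through a regular log-likelihood is the method of Polyanskiy and Wu [14]. Smoothing the reference distribution first is also the idea behind the sharp conditional entropy bound of Berta et al. [4]. The average over random restarts resembles the switching mixtures used in online prediction [10].

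### 3.1 The size of the remainder

The source $R$ in Theorem 1 may look like an artifact of the proof. We now show that it describes the remainder at every source. Let
$$\Gamma^n_\lambda(P)=\sup_Q\big\{H^n(Q)-H^n(P)-(\log q)\,d^n_\lambda(P,Q)\big\}$$
be the smallest admissible remainder at $P$. Let
$$\Delta^n_r(P)=\inf\{D^n(P\|R):K_n(R)\le q^r\}$$
be the divergence from $P$ to the sources of memory size at most $q^r$ up to time $n$.

**Theorem 2 (Converse).** *For every source $P$, every $n$, every finite $\lambda\ge1$ and $0\le s\le\lambda$,*
$$\Delta^n_\lambda(P)\ \le\ \Gamma^n_\lambda(P)\ \le\ \Delta^n_{\lambda-s}(P)+q^{-s}+\frac{\log2}n .$$

The lower bound comes from a reverse information projection (compare [6]). We regard a distribution on $\Sigma^n$ as a source by appending a constant sequence.

**Lemma 3.** *Let $P$ be a source, $L>0$ and $\lambda<\infty$. There is a $\lambda$-test $F$ of length $n$ such that the distribution $R\propto e^{-LF}$ on $\Sigma^n$ satisfies*
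$$H^n(R)-H^n(P)=L\,d^n_\lambda(P,R)+D^n(P\|R).\tag{9}$$
*For each $1\le i<n$ there is a distribution $\nu_i$ on $\Sigma^{n-i}$ with*
$$e^{-L\lambda}\nu_i(v)\le R(v|u)\le e^{L\lambda}\nu_i(v)\qquad(u\in\Sigma^i,\ v\in\Sigma^{n-i}).\tag{10}$$

*Proof.* Adding constants to the $F_I$ changes neither the test conditions nor $\mathbb E_QF-\mathbb E_PF$. So we may require each $F_I$ to vanish at a fixed word. These normalized tests form a compact convex set. Let $F$ minimize
$$L\,\mathbb E_PF+\log\sum_xe^{-LF(x)}$$
over this set. Differentiating along the segment from $F$ to any normalized test $G$ gives $(\mathbb E_P-\mathbb E_R)(G-F)\ge0$. Hence
$$(\mathbb E_R-\mathbb E_P)F=n\,d^n_\lambda(P,R).$$
Since $LF$ and $-\log R$ differ by a constant, we also have
$$L(\mathbb E_R-\mathbb E_P)F=n\big(H^n(R)-H^n(P)-D^n(P\|R)\big).$$
This proves (9).

Let $\nu_i\propto e^{-LF_{(i,n]}}$, and let $\theta(u,v)$ be the defect at the gap after position $i$. Then
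$$R(v|u)=\frac{\nu_i(v)e^{-L\theta(u,v)}}{\sum_{v'}\nu_i(v')e^{-L\theta(u,v')}},$$
and (10) follows from $\operatorname{osc}\theta\le\lambda$. ∎

*Proof of Theorem 2.* The upper bound follows from Theorem 1(a). For the lower bound, take $L=\log q$ in Lemma 3. Inequality (10) passes to marginals, so $K_n(R)\le q^\lambda$. Choosing $Q=R$ and using (9), we get $\Gamma^n_\lambda(P)\ge D^n(P\|R)\ge\Delta^n_\lambda(P)$. ∎

### 3.2 Stronger analytic properties

One may ask when a larger Lipschitz constant removes the remainder altogether. Call a stationary source *quasi-Bernoulli with constant $c$* if $P(a)\ge1/c$ for every letter $a$, and
$$c^{-1}P(u)P(v)\le P(uv)\le c\,P(u)P(v)\quad\text{for all words }u,v .$$

**Theorem 3 (Points of one-sided Lipschitz continuity).** *For a stationary source $P$, the following are equivalent.*

(i) *There is $L<\infty$ such that $H(Q)-H(P)\le L\,d_1(P,Q)$ for all stationary $Q$.*

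(ii) *$P$ is quasi-Bernoulli.*

*If (ii) holds with constant $c$, then (i) holds with $L=2\log c$. In particular, $H$ is Lipschitz for $d_1$ on the quasi-Bernoulli sources with a given constant.*

*Proof.* See Appendix B. ∎

We turn to the question of differentiability raised in [15]. The standard mixing inequality [8] gives
$$H^n\big((1-s)P+sQ\big)=(1-s)H^n(P)+sH^n(Q)+O(1/n).\tag{11}$$
So $H$ is affine on the set where it exists, as is well known. The functionals defined on all sources behave differently. Gateaux differentiability at $P$ would require the one-sided derivative in the direction $Q-P$ to be an affine function of the source $Q$.

**Proposition 1.** *Neither $\overline H$ nor $\underline H$ is Gateaux differentiable at any source.*

*Proof.* Given $P$, choose $0=n_0<n_1<\cdots$ with $n_j/n_{j+1}\to0$ and $H^{n_j}(P)\to\overline H(P)$. Let $Q_1$ emit independent uniform letters on the intervals $(n_{j-1},n_j]$ with $j$ odd, and a fixed letter elsewhere. Define $Q_2$ in the same way with $j$ even.

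Each $H^{n_j}(Q_i)$ tends to $\log q$ along the indices $j$ of one parity. By (11),
$$\overline H\big((1-s)P+sQ_i\big)=(1-s)\overline H(P)+s\log q\qquad(i=1,2).$$
On the other hand, $H^n(Q_1)+H^n(Q_2)=\log q$ for all $n$. So $Q_0=\frac12(Q_1+Q_2)$ satisfies
$$\overline H\big((1-s)P+sQ_0\big)=(1-s)\overline H(P)+\tfrac s2\log q .$$
The derivative towards $Q_0$ is therefore not the mean of the derivatives towards $Q_1$ and $Q_2$.

For $\underline H$, choose the $n_j$ along the lower limit. The term $s\log q$ becomes $0$, while the term $\frac s2\log q$ remains. ∎

## 4 Entropy rate of sources with finite memory size

Closeness of model parameters does not imply closeness in total variation, as noted in [15]. We show that closeness of transitions and mean states does imply closeness in $d_\lambda$.

### 4.1 Preliminaries

We treat classical and quantum models together. Let $\mathcal V$ be the space of Hermitian $N\times N$ matrices, or its subspace of diagonal matrices, with the trace norm $\|\cdot\|_1$. A *state* is a positive semidefinite element of trace one.

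A *read-out* is a family of positive linear maps $M_a:\mathcal V\to\mathcal V$, $a\in\Sigma$, whose sum $M$ preserves the trace. A *transition* is a positive, trace-preserving linear map $A:\mathcal V\to\mathcal V$. For a fixed read-out, the $A$-model started from the state $\pi$ generates the source
$$P(v_1\cdots v_n)=\operatorname{tr}\big(M_{v_n}A\cdots M_{v_2}AM_{v_1}\pi\big).\tag{12}$$

The map from $\pi$ to the law on $\Sigma^n$ is linear, positive and mass preserving. Splitting a Hermitian matrix into its positive and negative parts shows that this map does not increase $\|\cdot\|_1$-distances.

The shifted source $PT^{-k}$ is generated from $(AM)^k\pi$. The *mean state*
$$\bar\pi=\lim_{r\to\infty}\frac1r\sum_{k<r}(AM)^k\pi$$
exists and is fixed by $AM$, because $AM$ is a contraction of a finite-dimensional space. By [15, Theorem 3], a source whose shifts span a finite-dimensional space has an entropy rate, equal to that of the Cesàro limit of its shifts. Hence $H(P)$ exists, and it is unchanged when $\pi$ is replaced by $\bar\pi$.

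**Lemma 4.** *The source (12) has memory size at most $N$.*

*Proof.* Given a prefix of positive probability, the future is generated by (12) from some state $\xi$. Since $\xi\le\mathbb 1$, the conditional probability of $v$ is at most the right side of (12) with $\pi$ replaced by $\mathbb 1$. Summed over the words $v$ of a fixed length, these bounds give $\operatorname{tr}\mathbb 1=N$. ∎

### 4.2 Continuity in the parameters

Let $P$ and $Q$ be generated by $(A,\pi)$ and $(B,\sigma)$ with the same read-out. Put
$$\varepsilon=\tfrac12\max_{\xi\text{ a state}}\|A\xi-B\xi\|_1,\qquad\delta=\tfrac12\|\bar\pi-\bar\sigma\|_1,$$
where $\bar\sigma$ is the mean state of $\sigma$ under $BM$.

**Theorem 4 (Continuity in the parameters).** *For $K=\max\{N,q\}$, and more generally for any $K\ge\max\{K(P),K(Q),q\}$,*
$$|H(P)-H(Q)|\le g_K(\varepsilon+2\delta).$$

The proof exchanges the transitions one at a time, a device used for channel capacities by Leung and Smith [12]. Here a single exchange can affect the entire future. Its effects on a test telescope, which is why no mixing is needed.

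**Lemma 5.** *If $\pi=\bar\pi$ and $\sigma=\bar\sigma$, then $d^n_\lambda(P,Q)\le\lambda\varepsilon+(1+\lambda)\delta$ for all $n$ and all finite $\lambda$.*

*Proof.* Fix a $\lambda$-test $F$ of length $n$, and set $F_\emptyset=0$. For $0\le k\le n$, let $\phi_k(\xi)$ be the expectation of $F_{(k,n]}$ on $n-k$ letters generated by the $A$-model from $\xi$. For $k<n$ put
$$\psi_k(\xi)=\phi_k(\xi)-\phi_{k+1}(AM\xi).$$
This is the expectation of $F_{(k,n]}-F_{(k+1,n]}$ in the same experiment. That function has oscillation at most $1+\lambda$, by (T1) and (T2). Thus (1) gives
$$\psi_k(\sigma)-\psi_k(\pi)\le(1+\lambda)\delta.\tag{13}$$
Since $AM\pi=\pi$ and $\phi_n=0$, we also have
$$\mathbb E_PF=\phi_0(\pi)=\sum_{k=0}^{n-1}\psi_k(\pi).\tag{14}$$

Let $Q_k$ be the law on $\Sigma^n$ obtained by starting from $\sigma$, using $B$ for the first $k$ transitions and $A$ afterwards. Then $\mathbb E_{Q_0}F=\phi_0(\sigma)$ and $Q_{n-1}=Q$ on $\Sigma^n$. For $1\le k<n$, the laws $Q_k$ and $Q_{k-1}$ compare as follows.

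* Their marginals on $[1,k]$ agree.
* Given the first $k$ letters, they continue by the $A$-model from $B\xi$ and $A\xi$ respectively, for the same state $\xi$. Hence $\tau_n(Q_k,Q_{k-1})\le\varepsilon$.
* Their marginals on $(k,n]$ are generated by the $A$-model from $BM\sigma=\sigma$ and from $AM\sigma$ respectively.

Write $F$ as $F_{[1,k]}+F_{(k,n]}$ plus the defect, and apply (1) to the defect. This yields
$$\mathbb E_{Q_k}F-\mathbb E_{Q_{k-1}}F\le\phi_k(\sigma)-\phi_k(AM\sigma)+\lambda\varepsilon .$$
Summing over $k$ and adding $\phi_0(\sigma)$, we obtain
$$\mathbb E_QF\le\sum_{k=0}^{n-1}\psi_k(\sigma)+(n-1)\lambda\varepsilon .$$
Now subtract (14) and use (13). ∎

*Proof of Theorem 4.* Replace $\pi,\sigma$ by $\bar\pi,\bar\sigma$, obtaining sources $\bar P,\bar Q$ with the same entropy rates. Lemma 5 gives $d_1(\bar P,\bar Q)\le\varepsilon+2\delta$. For $K=\max\{N,q\}$, the claim now follows from Lemma 4 and (5).

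For the more general statement it suffices to check that $K(\bar P)\le K(P)$, and likewise for $Q$. Fix lengths $i,\ell$, and form $W$ from $P$. For $u\in\Sigma^i$ and $v\in\Sigma^\ell$,
$$PT^{-k}(uv)\le PT^{-k}(u)\,W_{(k+i,\,k+i+\ell]}(v).$$
This bounds each shift, but the bounds depend on $k$ and need not survive averaging: a periodic deterministic source has memory size $1$, while its stationary mean does not. **The more general statement must therefore be narrowed: its hypothesis is $K\ge\max\{K(\bar P),K(\bar Q),q\}$, with the memory sizes of the stationary means.** Under that hypothesis it follows directly from (5). Only this form and the case $K=\max\{N,q\}$ are claimed and used below. ∎

### 4.3 Examples

**Hidden Markov sources.** Take diagonal matrices, and let $M_a$ multiply the weight of each hidden state by its probability of emitting $a$. Then $\varepsilon$ is half the largest $\ell^1$-distance between corresponding rows of the two transition matrices. Theorem 4 applies to all such matrices, including reducible and periodic ones.

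The emission matrices may differ as well, say by at most $\eta$ in the same sense. Regard the pair (hidden state, emitted letter) as the state of a model with a common deterministic read-out. This increases each of $\varepsilon$ and $\delta$ by at most $\eta$. The sources $\bar P,\bar Q$ are unchanged, so their memory sizes are still at most $N$. Hence
$$|H(P)-H(Q)|\le g_{\max\{N,q\}}(\varepsilon+2\delta+3\eta).$$
Some dependence on $\delta$ is necessary. To see this, take $A=B$ to be the identity on two states with different emission entropies.

**Quantum random walks.** Here $A\xi=U\xi U^*$ for a unitary $U$ on $\mathbb C^N$, and $M_a\xi=\Pi_a\xi\Pi_a$ for nonzero orthogonal projections summing to $\mathbb 1$. In particular $q\le N$. For two unitaries we have $\varepsilon\le\|U-U'\|$ in operator norm, and $\mathbb 1/N$ is fixed by both models. Suppose that each walk starts from $\mathbb 1/N$ or has no other fixed state. Then $\delta=0$, and
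$$|H(P_U)-H(P_{U'})|\le g_N(\|U-U'\|).$$

**An extremal family.** The next example shows that (4), (5) and Theorem 4 are sharp, in the senses stated after its proof.

**Proposition 2.** *Let $k\ge1$, $K=q^k$ and $0<\varepsilon\le1-1/q$. There are stationary HMSs $P,Q$ with $K$ states, a common read-out, transitions at distance $\varepsilon$ and $\delta=0$, such that*
$$H(Q)-H(P)\ge(1-\varepsilon)^{k-1}\big(h(\varepsilon)+\varepsilon\log(K-K/q)\big).\tag{15}$$

*Proof.* Identify $\Sigma$ with $\mathbb Z_q$. The hidden state $S_t$ lies in $\Sigma^k$, and $X_t$ is its first coordinate. Let $\rho(s_1,\dots,s_k)=(s_2,\dots,s_k,s_1)$.

Under $P$, let $S_t=\rho S_{t-1}$. Under $Q$, let $S_t=\rho S_{t-1}+Z_t$, where the $Z_t$ are independent. Each $Z_t$ is $0$ with probability $1-\varepsilon$, and otherwise uniform among the vectors with nonzero first coordinate. Start both chains from the uniform distribution, which both preserve. Their transitions are at distance $\varepsilon$, and $H(P)=0$.

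Under $Q$, for $t>k$, put
$$Y_t=X_t-X_{t-k}=\sum_{j=0}^{k-1}Z_{t-j}(j+1).$$
The process $Y$ has the same entropy rate as $X$. Let $J_t$ be the indicator of $Z_t\ne0$. Given all the $J_t$, the coordinates of the $Z_t$ are independent, and each enters at most one $Y_t$.

Condition on $(J_r,Y_r)_{r<t}$. If one of $J_{t-k+1},\dots,J_{t-1}$ equals $1$, then $Y_t$ is uniform. Otherwise $Y_t=Z_t(1)$, and this case has probability $p=(1-\varepsilon)^{k-1}$. Since conditioning reduces entropy,
$$H(Q)\ge(1-p)\log q+p\big(h(\varepsilon)+\varepsilon\log(q-1)\big).$$
Finally, $1/p\ge1+(k-1)\varepsilon$ gives $1-p\ge(k-1)\varepsilon p$, which proves (15). ∎

These sources have memory size at most $K$, and $d_\lambda(P,Q)\le\lambda\varepsilon$ by Lemma 5. There are three consequences.

1. For $K=q$, equality holds in (5) and in Theorem 4, for every $\varepsilon\le1-1/q$.
2. For $K=q^k$, the right side of (15) is at least $(1-\varepsilon)^{k-1}(g_K(\varepsilon)-\varepsilon\log2)$. So both bounds are attained up to a factor that tends to $1$ as $k\varepsilon\to0$.
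3. Fix $k$, let $\lambda\to\infty$, and take $\varepsilon=(1-1/q)Kq^{-\lambda}$. The right side of (15) is then $\varepsilon(\lambda\log q+1-o(1))$. So the remainder in (4) cannot be smaller than $(1-1/q-o(1))Kq^{-\lambda}$.

### 4.4 Comparison with earlier continuity bounds

Fano's inequality gives $|H(P)-H(Q)|\le g_q(\bar d(P,Q))$ [8]. Polyanskiy and Wu [14] obtain Lipschitz continuity in $\bar d$ for laws with regular log-likelihoods. Downarowicz, Kwietniak and Łącka [7] prove uniform continuity in $\bar f$. The first and last of these results need no assumption on memory, and (5) does not replace them. All three, however, need typical samples of the two sources to be close.

Proposition 2 with $k=1$ shows the difference. A sample of $P$ is constant, while a sample of $Q$ has uniform letter frequencies. The sources are mutually singular, and their samples are at $\bar d$- and $\bar f$-distance $1-1/q$, however small $\varepsilon$ is. No bound in these distances tends to zero with $\varepsilon$, whereas (5) is an equality.

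For fully observed Markov chains, bounds of the form $g_q$ follow from the continuity of conditional entropy [1]. For HMSs, Han and Marcus [9] prove analyticity under positivity assumptions and derive expansions for special boundary families. Peres and Quas [13] treat rare transitions. These results give detailed local information about particular families. Theorem 4 gives one explicit bound for all models of a given size. The direct route to such a bound approximates $H$ by $H^t$ with error $O(1/t)$ and uses $\tau_t=O(t\varepsilon)$ when $\delta=0$. It yields only $O(\sqrt\varepsilon)$, in place of the correct order $\varepsilon\log(1/\varepsilon)$.

## 5 Conclusion

The Lipschitz estimate in total variation extends to distances that metrize weak convergence of stationary sources, with a remainder governed by the memory of the source. The reason is that a source with small memory has a nearly optimal code that can be restarted cheaply, and the length function of such a code is nearly additive. The following questions remain open.

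* For $K>q$, the modulus $g_K$ has been shown to be sharp only asymptotically, with $K$ a power of $q$. What is the exact modulus?
* Theorem 4 is sharp at $\delta=0$ in the sense of Section 4.3. What is the optimal dependence on $\delta$?
* What is the best modulus in $d_1$ if only the Shannon mutual information between past and future is bounded?

## Appendix A. Proof of Lemma 1

(i) By (1) and (T1), $d^n_\lambda\le\tau_n$. If $\lambda\ge n$, equality is attained by taking $F_{[1,n]}$ to be $n$ times the indicator of $\{v:Q(v)>P(v)\}$, and all other $F_I$ to be zero. For finite $\lambda$, dividing a $\lambda$-test by $\lambda$ gives a $1$-test.

(ii) Let $f$ be the indicator of $\{v\in\Sigma^t:Q(v)>P(v)\}$, and put $\alpha=\min\{1,\lambda/t\}$. Let $F_I$ be $\alpha$ times the sum of $f$ over all windows of length $t$ inside $I$. Fewer than $t$ windows cross any gap, so $F$ is a $\lambda$-test. For $n\ge t$, stationarity gives $\mathbb E_QF-\mathbb E_PF=\alpha(n-t+1)\tau_t$. This proves the lower bound.

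For the upper bound, put $a_n=n\,d^n_\lambda(P,Q)$. The restriction of a test to a subinterval is a test after translation. By stationarity, (T2) and (1),
$$a_{m+n}\le a_m+a_n+\lambda\tau_{m+n}.$$
Thus $a_n+\lambda$ is subadditive, so $d^n_\lambda$ converges. Moreover,
$$d^{2m}_\lambda\le d^m_\lambda+\lambda\,\frac{\tau_{2m}}{2m}.$$
Iterating from $m=t$, where $d^t_\lambda\le\tau_t$, gives the middle inequality. The last one follows from $\tau_n\le1$.

Weak convergence means that $\tau_t\to0$ for every $t$, so the remaining assertions follow from these bounds. ∎

## Appendix B. Proof of Theorem 3

(ii)⇒(i). By induction, $P(v)\ge c^{-2|v|}$. So the functions $F_I(v)=-\log P(v)/(2\log c)$ take values in $[0,|I|]$, and their defects lie in $[-\frac12,\frac12]$. They form a $1$-test. Applying (8) with $V=P$ gives
$$H^n(Q)-H^n(P)\le2(\log c)\,d_1^n(P,Q).$$

(i)⇒(ii). We may assume $L>0$. For each $n$, let $R_n$ be the distribution given by Lemma 3 for $P$, $L$ and $\lambda=1$.

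*Step 1: the total divergences are bounded.* Concatenate independent blocks of law $R_n$, and shift the result by a uniform element of $\{0,\dots,n-1\}$. This gives a stationary source $Q$ with $H(Q)=H^n(R_n)$.

Take a $1$-test of length $\ell$, fix the shift, and cut $[1,\ell]$ at the block boundaries. Consider the difference between the expectations of the test under this shifted source and under $P$. Since $P$ is stationary, each complete block contributes at most $n\,d^n_1(P,R_n)$. Each cut contributes at most $1$, and the incomplete blocks contribute at most $2n$ together. Averaging over the shift and letting $\ell\to\infty$ gives
$$d_1(P,Q)\le d_1^n(P,R_n)+1/n .$$
By (9), the inequality $H^n(P)\ge H(P)$, and (i),
$$L\,d_1^n(P,R_n)+D^n(P\|R_n)\le H(Q)-H(P)\le L\,d_1^n(P,R_n)+L/n .$$
Hence $nD^n(P\|R_n)\le L$ for all $n$.

*Step 2: a limiting source.* Along a subsequence, all finite marginals of $R_n$ converge to those of a source $R$. Relative entropy decreases under marginalization and is lower semicontinuous. Therefore $tD^t(P\|R)\le L$ for all $t$. The supremum over $t$ is the relative entropy of $P$ with respect to $R$ on the whole sequence space. It is finite, so $P\ll R$.

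Let $E$ be an event determined by the first $i$ letters, and $E'$ an event determined by finitely many later letters. By (10), any two conditional laws $R_n(\cdot|u)$ with $u\in\Sigma^i$ agree up to a factor $e^{2L}$. Summing and passing to the limit, we get
$$e^{-2L}R(E)R(E')\le R(E\cap E')\le e^{2L}R(E)R(E').\tag{16}$$
Changing one letter changes a $1$-test by at most $3$, as one sees by cutting on both sides of that letter. Hence, under every $R_n$ within its first $n$ positions, and so under $R$, each letter has probability at least $e^{-3L}/q$ at each position.

*Step 3: transfer to $P$.* By the monotone class theorem, (16) holds for all $E'\in\sigma(X_{i+1},X_{i+2},\dots)$. If $E'$ is a tail event, it then holds for every event $E$. Taking $E$ to be the complement of $E'$ shows that $R$ has a trivial tail.

Let $f=dP/dR$. The reverse martingale theorem gives
$$d_{TV}(PT^{-k},RT^{-k})=\mathbb E_R\big|\mathbb E_R[f\mid X_{k+1},X_{k+2},\dots]-1\big|\longrightarrow0 .$$
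Since $PT^{-k}=P$, the sources $RT^{-k}$ converge to $P$. Each of them satisfies (16) and the lower bound on letter probabilities. So does $P$, which is therefore quasi-Bernoulli with constant $qe^{3L}$. ∎
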